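\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PS}{\mathbb{P}_S}
\DeclareMathOperator{\med}{med}

\title{A Short Proof of Exponential Consistency for Linear-Complexity
Outlying Sequence Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear-time test of Bu, Zou and Veeravalli for finding outlying sequences
among $M$ sequences is revisited, and a simpler proof of their main theorem is
given. Exponential consistency follows from Hoeffding's inequality and one open
set on which the test is correct. The strict upper bound on the error exponent
follows from the intermediate value theorem, with a gap that is uniform in $M$.
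The proof also shows that the original consistency claim is false for certain
tied distributions. These are identified exactly, and a linear-time rule for the
algorithm's one free choice is shown to give consistency for all distributions.
\end{abstract}

\section{Introduction}

We consider universal outlying sequence detection. One observes $M$ independent
sequences, each made of $n$ independent and identically distributed (i.i.d.)
letters from a finite alphabet. More than half of them follow a typical
distribution $\pi$. The task is to name the others without knowing any of the
distributions. In applications such as the search for idle wireless channels, $M$
is large. A test should then be fast as well as having an error probability that
decays exponentially in $n$.

The generalized likelihood (GL) test of Li, Nitinawarat and Veeravalli \cite{LNV}
has exponentially small error, but it examines every candidate set of outliers.
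Bu, Zou and Veeravalli \cite{BZV} replaced this search by clustering. Their main
theorem \cite[Theorem 1]{BZV} concerns a known number of outliers and makes three
claims. One iteration of their algorithm is exponentially consistent, its error
exponent is strictly less than twice the smallest Bhattacharyya distance between
$\pi$ and an outlying distribution, and it runs in time $O(M)$.

The idea of our proof is to run the algorithm on the true distributions instead of
the empirical ones. If strict inequalities force the right answer there, they do
so on a neighborhood, and the empirical distributions leave that neighborhood with
exponentially small probability. For the upper bound, we move two distributions
along line segments until one of the inequalities becomes a tie.

The closest later work is that of Diao, Wang and Zhou \cite{DWZ}, who extend the
analysis of \cite{BZV} by the method of types, assuming that the outliers form one
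cluster. Both papers motivate their tests by the behavior at the true
distributions, but their proofs bound the error events one at a time.
Concentration inequalities were used to prove exponential consistency of
$k$-medoids for separated clusters by Wang et al.\ \cite{WLB}, and low-complexity
tests for continuous observations are studied in \cite{ZZ}. Geiger, Koch,
Mihaljevi\'c and Toller \cite{GKMT} apply Hoeffding's inequality and continuity to
different tests, with identically distributed outliers. We take the letterwise
median in Corollary \ref{cor} from them, and the estimate in Theorem
\ref{thm:steps} follows their analysis of a mean-based test. Combining
concentration with continuity is a standard device, and we claim no novelty for
it.

This paper makes three contributions. First, we prove the main theorem of
\cite{BZV} with no decomposition of the error event and no constrained
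optimization. Second, we correct it. As printed, its consistency claim fails when
two particular divergences are equal, so no proof can cover that case. We prove
the claim in every other case, and we remove the exception by specifying a choice
that the algorithm leaves free. Third, the same method gives short proofs of the
other three theorems of \cite{BZV}, the second with the same correction. Our
theorems are numbered to match the arXiv version of \cite{BZV}, to which all our
comments refer.

Section \ref{sec:model} sets up the model, and Section \ref{sec:old} recalls the
test and its earlier analysis. Section \ref{sec:open} reduces error estimates to
statements about open sets. Section \ref{sec:tests} contains the theorems, and
Section \ref{sec:con} concludes.

\section{Problem Model}\label{sec:model}

Let $\Y$ be a finite alphabet, let $M\ge3$, and let $\Q$ be the space of
$M$-tuples $q=(q_1,\dots,q_M)$ of probability mass functions (pmfs) with full
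support on $\Y$. A hypothesis is a set $S\subset\{1,\dots,M\}$ of outliers, with
$1\le|S|<M/2$. It comes with a tuple $p\in\Q$. Under $\PS$ the sequences are
independent, and sequence $k$ consists of $n$ i.i.d.\ letters from $p_k$. We write
$\gamma=(\gamma_1,\dots,\gamma_M)$ for their empirical distributions.

The KL divergence and the Bhattacharyya distance are, in nats,
\[
D(\mu\|\pi)=\sum_y\mu(y)\log\frac{\mu(y)}{\pi(y)},\qquad
B(\mu,\pi)=-\log\sum_y\sqrt{\mu(y)\pi(y)}.
\]
For $\mu,\pi$ with full support, let $g=e^{B(\mu,\pi)}\sqrt{\mu\pi}$ be their
normalized geometric mean, as in \cite{LNV}. Substituting
$\mu\pi=e^{-2B(\mu,\pi)}g^2$ gives, for every pmf $u$,
\begin{equation}\label{eq:geo}
D(u\|\mu)+D(u\|\pi)=2B(\mu,\pi)+2D(u\|g).
\end{equation}

Each test $\delta$ below starts from an arbitrary \emph{reference} index $r$. Its
error probability $e(\delta)$ is the maximum of $\PS(\delta\ne S)$ over $S$ and
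$r$, and we put
\[
\alpha(\delta)=\liminf_{n\to\infty}-\tfrac1n\log e(\delta),\qquad
\bar\alpha(\delta)=\limsup_{n\to\infty}-\tfrac1n\log e(\delta).
\]
Drawing $r$ uniformly at random instead changes $e(\delta)$ by a factor of at most
$M$, and so gives the same exponents. Appendix \ref{app:fixed} treats the
convention in which $r$ is fixed once and for all. Unless stated otherwise, ties
may be broken by any rule. Running times are for a fixed alphabet, with $\gamma$
as the input.

\begin{definition}
A test is exponentially consistent if $\alpha(\delta)>0$. It is universally
exponentially consistent if this holds for all distributions allowed by the
scenario.
\end{definition}

\subsection{Three Scenarios}

In the first scenario, $T=|S|$ is known. There are pmfs $\pi$ and
$\mu_1,\dots,\mu_M\ne\pi$ such that $p_i=\mu_i$ for $i\in S$ and $p_j=\pi$ for
$j\notin S$. We write
\[
\beta_M=\min_{1\le i\le M}2B(\mu_i,\pi),\qquad \pi_{\min}=\min_y\pi(y).
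\]
In the second scenario, $|S|$ is unknown and all the $\mu_i$ equal one pmf $\mu$.
In the third, $|S|$ is unknown, and the only assumption is that
\begin{equation}\label{eq:cluster}
D(p_k\|p_l)<D(p_{k'}\|p_{l'})
\end{equation}
whenever $k,l$ lie on the same side of the partition $\{S,S^C\}$ and $k',l'$ lie
on opposite sides.

\section{The Test and Its Earlier Analysis}\label{sec:old}

Let $h=\lceil M/2\rceil$, and call the $h$-th smallest of $M$ numbers their
\emph{median}. The median is a continuous function of the numbers. If more than
half of them equal $d$, then the median is $d$. Given $r$, define the
\emph{scores} $s_k(q)=D(q_k\|q_r)$, and let $\med(q)$ be their median. For known
$T$, the test of \cite[Algorithm 2]{BZV} is the following.
\begin{quote}
\emph{Initialization.} Take as center a $\gamma_m$ with
$s_m(\gamma)=\med(\gamma)$.

\emph{Iteration.} Select the $T$ indices $k$ with the largest values of
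$D(\gamma_k\|\text{center})$. Then replace the center by the average of the
unselected $\gamma_k$.
\end{quote}
The test $\delta_2^{(\ell)}$ returns the set selected in iteration $\ell$.

The proof in \cite[Appendix B]{BZV} splits the errors of $\delta_2^{(1)}$ by stage
and by whether $r\in S$. It takes union bounds over triples and quadruples of
sequences, and then uses a multi-sequence form of Sanov's theorem to obtain two
constrained minimization problems.

Two of its steps need repair. Sanov's theorem is quoted for closed sets, but is
applied to a set $C_2$ defined by strict inequalities, whose closure can contain
the true distributions. Also, the strict upper bound is deduced by shrinking a
constraint set, which by itself gives only a weak inequality.

\section{Problem Reformulation through Open Sets}\label{sec:open}

We use two textbook estimates for the empirical distribution $\hat u$ of $n$
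i.i.d.\ letters from $u$. Hoeffding's inequality \cite{Hoeffding} says that
$\mathbb P(|\hat u(y)-u(y)|\ge\varepsilon)\le2e^{-2n\varepsilon^2}$ for each $y$.
By \cite[Theorems 11.1.1 and 11.1.4]{CT}, $\hat u$ has at most $(n+1)^{|\Y|}$
possible values $v$, and each satisfies
\begin{equation}\label{eq:types}
(n+1)^{-|\Y|}e^{-nD(v\|u)}\le\mathbb P(\hat u=v)\le e^{-nD(v\|u)}.
\end{equation}

\begin{proposition}\label{prop}
Let $U\subset\Q$ be open.
\begin{enumerate}
\item[(i)] If $p\in U$, then $\PS(\gamma\notin U)\le2M|\Y|e^{-2n\varepsilon^2}$
for some $\varepsilon>0$ and all $n$.
\item[(ii)] If $q\in U$, then
$\PS(\gamma\in U)\ge\exp\big(-n\sum_kD(q_k\|p_k)-o(n)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), $U$ contains every tuple of pmfs whose $M|\Y|$ entries are within some
$\varepsilon$ of those of $p$. Apply Hoeffding's inequality to each entry. For
(ii), apply \eqref{eq:types} to possible values of $\gamma$ that converge to $q$.
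\end{proof}

To prove exponential consistency, it is therefore enough to find, for each of the
finitely many pairs $(S,r)$, a neighborhood of $p$ on which the test returns $S$.

\section{Clustering-Based Tests}\label{sec:tests}

\subsection{Known Number of Outlying Sequences}

The following is the main theorem of \cite{BZV}, with its exact range of validity.

\begin{theorem}\label{thm:main}
In the first scenario, the test $\delta_2^{(1)}$ has these properties.
\begin{enumerate}
\item[(a)] It is exponentially consistent if
\begin{equation}\label{eq:notie}
T=1\qquad\text{or}\qquad
D(\mu_i\|\mu_r)\ne D(\pi\|\mu_r)\ \text{ for all } i\ne r.
\end{equation}
\item[(b)] It runs in time $O(M)$, uniformly in $T$.
\item[(c)] Its exponent $\bar\alpha=\bar\alpha(\delta_2^{(1)})$ is zero if
\eqref{eq:notie} fails, and always satisfies
\begin{equation}\label{eq:gap}
\bar\alpha+(\pi_{\min}\bar\alpha)^2\le\beta_M.
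\end{equation}
Hence $\bar\alpha<\beta_M$ for every $M$. For fixed $\pi,\mu_1,\mu_2,\dots$, also
\[
\limsup_{M\to\infty}\bar\alpha(\delta_2^{(1)})
<\lim_{M\to\infty}\min_{1\le i\le M}2B(\mu_i,\pi)
\]
whenever the right side is positive.
\end{enumerate}
\end{theorem}

The last proviso is unavoidable, because exponents are nonnegative.

\begin{proof}
(a) Fix $S$ and $r$. Let $U_r$ be the set of $q\in\Q$ such that
\[
s_i(q)\ne\med(q)\quad\text{and}\quad D(q_i\|q_m)>D(q_j\|q_m)
\qquad\text{for all } i\in S,\ j,m\notin S.
\]
This set is open by continuity. If $\gamma\in U_r$, the first condition forces the
center to come from a typical sequence, and the second then forces the output $S$.

It remains to see that $p\in U_r$. At $p$, the second condition reads
$D(\mu_i\|\pi)>0$. The typical sequences are a majority, so the first reads
$D(\mu_i\|p_r)\ne D(\pi\|p_r)$. If $r\notin S$ or $r=i$, exactly one side is zero.
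Otherwise $T\ge2$, and this is \eqref{eq:notie}. Proposition \ref{prop}(i) now
gives (a).

(b) The test computes $2M$ divergences and two order statistics. Any order
statistic of $M$ numbers can be found with $O(M)$ comparisons \cite{BFPRT}.

(c) This is proved in Appendix \ref{app:main}, by finding a tuple at which an
outlier ties with the median score.
\end{proof}

Condition \eqref{eq:notie} holds, for instance, whenever the outliers are
identically distributed. It can fail even on two letters.

\begin{example}
Let $M=5$, $T=2$, $\pi=(\frac14,\frac34)$, $\mu_1=(\frac12,\frac12)$ and
$\mu_2=(\frac34,\frac14)$. By symmetry, $D(\mu_2\|\mu_1)=D(\pi\|\mu_1)$. For
$S=\{1,2\}$ and $r=1$, the scores at $p$ do not distinguish sequence $2$ from the
typical ones, and the error exponent is zero. Thus \cite[Theorem 1]{BZV} does not
hold for an arbitrary reference without \eqref{eq:notie}.
\end{example}

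A suitable reference gives the unrestricted conclusion, with no other change to
the algorithm.

\begin{corollary}\label{cor}
Let $\nu(y)$ be the median of $\gamma_1(y),\dots,\gamma_M(y)$, and choose $r$ to
minimize $\|\gamma_r-\nu\|_1$. With this reference, $\delta_2^{(1)}$ is
universally exponentially consistent and runs in time $O(M)$.
\end{corollary}

\begin{proof}
At $\gamma=p$ we have $\nu=\pi$. By continuity, the chosen $r$ is typical for all
$\gamma$ in a neighborhood $W$ of $p$. For $r\notin S$, we showed that $p\in U_r$
without using \eqref{eq:notie}. So the test is correct on the neighborhood
$W\cap\bigcap_{r\notin S}U_r$. The added work is $|\Y|$ medians and $M$ distances.
\end{proof}

Further iterations can be handled without appealing to the GL test.

\begin{theorem}\label{thm:steps}
In the first scenario, let $\ell\ge1$. The test $\delta_2^{(\ell)}$ runs in time
$O(M\ell)$. It is exponentially consistent if \eqref{eq:notie} holds, or if $r$ is
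chosen as in Corollary \ref{cor}. With an arbitrary reference and fixed
$\pi,\mu_1,\mu_2,\dots$,
\[
\liminf_{M\to\infty}\big[\alpha(\delta_2^{(\ell)})-\alpha(\delta_2^{(1)})\big]\ge0.
\]
\end{theorem}

\begin{proof}
Each iteration takes time $O(M)$. Let $\bar\pi$ be the average of the $\gamma_j$
with $j\notin S$. Let $G$ be the event that
$D(\gamma_i\|\bar\pi)>D(\gamma_j\|\bar\pi)$ for all $i\in S$ and $j\notin S$. On
$G$, once an iteration selects $S$, so do all later ones. Since $G$ holds for
$\gamma$ near $p$, consistency follows.

Now fix $\eta>0$. The pmf $\bar\pi$ is the empirical distribution of more than
$nM/2$ letters from $\pi$. By Hoeffding's inequality,
$\max_y|\log(\bar\pi(y)/\pi(y))|\le\eta$ except with probability at most
$2|\Y|e^{-nM\varepsilon^2}$, where $\varepsilon>0$ depends only on $\pi$ and
$\eta$. If this bound holds and $G$ fails at $(i,j)$, then by \eqref{eq:geo},
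\[
D(\gamma_i\|\mu_i)+D(\gamma_j\|\pi)
\ge D(\gamma_i\|\mu_i)+D(\gamma_i\|\pi)-2\eta\ge\beta_M-2\eta.
\]
By \eqref{eq:types}, such tuples $\gamma$ have total probability at most
$(n+1)^{M|\Y|}e^{-n(\beta_M-2\eta)}$. Therefore
\[
\alpha(\delta_2^{(\ell)})\ge
\min\{\alpha(\delta_2^{(1)}),\ M\varepsilon^2,\ \beta_M-2\eta\}.
\]
Since $\alpha(\delta_2^{(1)})\le\beta_M\le2B(\mu_1,\pi)$, the right side is at
least $\alpha(\delta_2^{(1)})-2\eta$ for large $M$.
\end{proof}

\subsection{Unknown Number of Identical Outlying Sequences}

For unknown $|S|$, \cite[Algorithm 3]{BZV} starts from two centers: $\gamma_r$,
and a $\gamma_f$ of largest score. An iteration assigns each $k$ to the center $c$
with the smaller $D(\gamma_k\|c)$, and then replaces each center by the average of
its cluster. The test $\delta_3^{(\ell)}$ returns the smaller cluster after $\ell$
iterations. It takes time $O(M\ell)$.

\begin{theorem}\label{thm:unknown}
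In the second scenario, $\delta_3^{(\ell)}$ is universally exponentially
consistent for every $\ell\ge1$.
\end{theorem}

\begin{proof}
The strict inequalities \eqref{eq:cluster} hold at $p$, and hence for all $\gamma$
near $p$. For such $\gamma$, they put $f$ and $r$ on opposite sides, and they send
every $k$ to the center from its own side. So the first iteration is correct.

At $p$, the averages over $S$ and $S^C$ are $\mu$ and $\pi$. Near $p$, each
$\gamma_k$ is therefore strictly closer to the average of its own side than to the
other, and later iterations change nothing. Apply Proposition \ref{prop}(i).
\end{proof}

\subsection{Typical and Outlying Distributions Forming Clusters}

\begin{theorem}
In the third scenario, $\delta_3^{(1)}$ is universally exponentially consistent.
\end{theorem}

\begin{proof}
The first paragraph of the preceding proof uses only \eqref{eq:cluster}. Apply
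Proposition \ref{prop}(i).
\end{proof}

\section{Conclusion}\label{sec:con}

We have derived the consistency of the tests of \cite{BZV} by checking strict
inequalities at the true distributions. A tie with the median score accounts both
for the exceptional distributions and for the gap below $2B$. The argument does
not produce the variational lower bounds on the exponent found in the appendices
of \cite{BZV} and in \cite{DWZ}, which the theorems do not require.

\appendix
\section*{Appendix}

\section{A Useful Lemma}

\begin{lemma}\label{lem:tie}
In the first scenario, fix $S$ and $r$. Suppose that $q\in\Q$ and $i\in S$ satisfy
$s_i(q)=\med(q)>0$. Then
\[
\limsup_{n\to\infty}-\tfrac1n\log\PS(\delta_2^{(1)}\ne S)\le\sum_kD(q_k\|p_k).
\]
\end{lemma}

\begin{proof}
Put $d=s_i(q)$. If $s_k(q)=d$, then $q_k\ne q_r$. By convexity, sliding $q_k$
slightly toward $q_r$ lowers its score, and sliding it away raises its score. No
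other score changes. Fewer than $h$ scores are below $d$, and at least $h$ are at
most $d$. By sliding the tied $q_k$ with $k\ne i$, we can therefore reach tuples
$q'$, arbitrarily near $q$, in the open set
\[
V=\{q'\in\Q:\ h-1\text{ scores are below }s_i(q')\text{ and }M-h
\text{ are above it}\}.
\]
If $\gamma\in V$, the center is $\gamma_i$ and no other $\gamma_k$ equals it. Then
$i$ alone has divergence zero from the center, so $i$ is not selected and the test
errs. Apply Proposition \ref{prop}(ii) at $q'$, and let $q'\to q$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(c)}\label{app:main}

If \eqref{eq:notie} fails at $(i,r)$, take $S\supset\{i,r\}$. Lemma \ref{lem:tie}
with $q=p$ gives $\bar\alpha=0$.

For \eqref{eq:gap}, take any $i\ne r$, and choose $S$ with $i\in S$ and
$r\notin S$. Write $\mu=\mu_i$ and $\beta=2B(\mu,\pi)$. With $g$ as in
\eqref{eq:geo}, put
\[
a_t=(1-t)\pi+tg,\qquad b_t=(1-t)\mu+tg.
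\]
Since $\mu\ne\pi$, we have $g\ne\pi$. So $D(b_t\|a_t)-D(\pi\|a_t)$ is positive at
$t=0$ and negative at $t=1$. Fix a zero $t\in(0,1)$.

Let $q$ agree with $p$, except that $q_r=a_t$ and $q_i=b_t$. The index $i$ and the
typical indices other than $r$ all have the score $D(\pi\|a_t)>0$. There are
$M-T>M/2$ of them, so this score is the median. Lemma \ref{lem:tie}, convexity and
\eqref{eq:geo} give
\begin{equation}\label{eq:strict}
\bar\alpha\le D(a_t\|\pi)+D(b_t\|\mu)\le tD(g\|\pi)+tD(g\|\mu)=t\beta<\beta.
\end{equation}

To make the gap uniform, we bound $t$. Pinsker's inequality
\cite[Lemma 11.6.1]{CT} says that $D(u\|v)\ge\frac12\|u-v\|_1^2$. This is at least
$\|u-v\|_2^2$, since no entry of $u-v$ exceeds $\frac12\|u-v\|_1$ in absolute
value. Also $\sum_y(g(y)-\pi(y))^2/\pi(y)=e^\beta-1\ge\beta$. With the joint
convexity of $D$, these give
\[
t^2\pi_{\min}\beta\le\|a_t-\pi\|_2^2\le D(\pi\|a_t)=D(b_t\|a_t)
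\le(1-t)D(\mu\|\pi)\le\frac{1-t}{\pi_{\min}}.
\]
Multiplying by $\pi_{\min}\beta$ gives $t\beta+(\pi_{\min}t\beta)^2\le\beta$. By
\eqref{eq:strict},
\begin{equation}\label{eq:each}
\bar\alpha+(\pi_{\min}\bar\alpha)^2\le2B(\mu_i,\pi).
\end{equation}
Every $i$ differs from some $r$, so \eqref{eq:gap} follows. \qed

\section{A Fixed Reference}\label{app:fixed}

This appendix is not needed for the theorems above. Suppose that $r$ is fixed once
and for all and that ties are broken by index. Write $\bar\alpha_r$ for the upper
exponent of this version of $\delta_2^{(1)}$. The proofs above show that it is
exponentially consistent exactly when \eqref{eq:notie} holds for this $r$, and
that $\bar\alpha_r$ satisfies \eqref{eq:each} for all $i\ne r$. We show that also
$\bar\alpha_r<\beta:=2B(\mu_r,\pi)$. Together these bounds give
$\bar\alpha_r<\beta_M$ for every $M$. They also give
$\bar\alpha_r<\inf_i2B(\mu_i,\pi)$ for all large $M$ when that infimum is positive.

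Put $\lambda=-\log(1-\pi_{\min})$. Note that the index of the center is not
selected if at least $T$ of the $\gamma_k$ differ from the center, and that
$M-T-1\ge T$.

\emph{Case $\lambda<\beta$.} When all scores but $s_r$ are infinite, the tie rule
picks a fixed center $m\ne r$. Take $m\in S$ and $r\notin S$. With probability
$e^{-n\lambda}$, sequence $r$ misses a given least likely letter of $\pi$.
Independently, with probability tending to one, the other $\gamma_k$ have full
support and the typical ones differ from $\gamma_m$. Then $m$ is not selected, so
$\bar\alpha_r\le\lambda$.

\emph{Case $\lambda\ge\beta$.} Let $g$ be the normalized geometric mean of $\mu_r$
and $\pi$. A pmf with a zero entry has divergence at least $\lambda>D(g\|\pi)$
from $\pi$. So the ray from $g$ through $\pi$ contains, beyond $\pi$, a pmf $u$
with full support and $D(u\|\pi)=D(g\|\pi)$. Take $r\in S$ and $j\notin S$. For
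small $x>0$, set
\[
q_r=g+x^3(\mu_r-g),\qquad q_j=u,\qquad
q_k=c:=\pi+x^2(g-\pi)\quad(k\notin S,\ k\ne j),
\]
and set $q_k=p_k$ otherwise. Choose $x$ so that $c\ne q_m$ for all $m\in S$. By
convexity and smoothness of $D$, for small $x$,
\begin{gather*}
\textstyle\sum_kD(q_k\|p_k)\le\beta-x^3D(g\|\mu_r)+O(x^4)<\beta,\\
D(q_r\|c)\le(1-x^2)D(g\|\pi)+O(x^3)<D(u\|\pi)\le D(u\|c).
\end{gather*}
Moreover $D(c\|q_r)<D(u\|q_r)$, since this holds at $x=0$.

Let $\gamma$ be near $q$. The score of $j$ exceeds at least $M-T\ge h$ others, so
$j$ is not the center. Any other typical center ranks $j$ above $r$, and an
outlying center is not selected. The test errs in either case, and Proposition
\ref{prop}(ii) gives $\bar\alpha_r<\beta$. \qed

\begin{thebibliography}{9}

\bibitem{LNV} Y. Li, S. Nitinawarat and V. V. Veeravalli, ``Universal outlier
hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
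arXiv:1302.4776.

\bibitem{BZV} Y. Bu, S. Zou and V. V. Veeravalli, ``Linear-complexity
exponentially-consistent tests for universal outlying sequence detection,''
\emph{IEEE Trans. Signal Process.}, vol. 67, 2019. arXiv:1701.06084.

\bibitem{DWZ} J. Diao, J. Wang and L. Zhou, ``Exponentially consistent low
complexity tests for outlier hypothesis testing with distribution uncertainty,''
arXiv:2505.00558, 2025.

\bibitem{WLB} T. Wang, Q. Li, D. J. Bucci, Y. Liang, B. Chen and P. K. Varshney,
``K-medoids clustering of data sequences with composite distributions,''
arXiv:1807.11620, 2018.

\bibitem{ZZ} L. Zhu and L. Zhou, ``Exponentially consistent low-complexity outlier
hypothesis testing for continuous sequences,'' arXiv:2601.19248, 2026.

\bibitem{GKMT} B. C. Geiger, T. Koch, J. Mihaljevi\'c and M. Toller, ``Universal
outlier hypothesis testing via mean- and median-based tests,'' arXiv:2601.00712,
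2026.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory},
2nd ed., Wiley, 2006.

\bibitem{BFPRT} M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan,
``Time bounds for selection,'' \emph{J. Comput. System Sci.}, vol. 7,
pp. 448--461, 1973.

\end{thebibliography}

\end{document}
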